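# A Gadget-Free Proof of the Hardness of the Maximum Lot Grouping Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum lot grouping problem, each node $v$ of a graph holds $w(v)$ units of order, and a lot consists of $\lambda$ units whose nodes are pairwise within distance $d$. Hwang (2003) stated that the problem is NP-complete on bipartite graphs with $\lambda=3$ in two cases: $d=2$ with weights 0 or 1, and $d=1$ with weights 1, 2 or 3. We prove both statements with one short reduction from 3-dimensional matching, in which each triple is a single node. For $d=1$, only the weights 1 and 2 are needed. We also show by an example that the original reduction for $d=2$ is incorrect.

**Keywords:** lot grouping, NP-complete, 3-dimensional matching

## 1. Introduction

A plant that produces in lots of a fixed size often has to fill one lot from several small orders, and it can do so only if their specifications are close. Hwang (2003), motivated by slab making in the steel industry, modelled this by a graph. The nodes are specifications, the weights are order quantities, and the distance between two nodes measures how much they differ. The *maximum lot grouping problem* asks for as many lots of size $\lambda$ as possible, each drawn from nodes pairwise within distance $d$.

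Hwang treats $\lambda=3$ with two separate reductions from 3-dimensional matching. The one for $d=2$ (his Theorem 2 and Corollary 3) uses the incidence graph of the triples. It can turn a no-instance into a yes-instance, as Remark 4 below shows. The one for $d=1$ (his Theorem 4 and Corollary 5) replaces each triple by a gadget with four new nodes and six edges, modelled on the proof for partition into triangles in Garey & Johnson (1979).

The two results could also be derived from the hardness of partitioning a graph into triangles (for $d=2$) or a bipartite graph into three-node paths (for $d=1$; see van Bevern et al., 2017). This moves the work into the proofs of those results, which use a gadget of nine new nodes per triple. Recent presentations are in Kobayashi, Lin & Swernofsky (2026, Appendix A) for triangles and Fernau et al. (2022, Theorem 3.1) for paths. Hwang & Chang (2005) study the hardness of a variant in which a lot contains at most two kinds of order; we have not been able to consult their proof.

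In this paper, one reduction gives both results, and it has no gadget to analyse. Its graph is the incidence graph of the triples, with the elements of one ground set replaced by copies. The idea of taking one copy fewer than the number of triples containing the element is due to Lenstra, Shmoys & Tardos (1990), who used such copies as dummy jobs in scheduling unrelated machines. What we add is a choice of weights that makes this idea work when orders can be split, and the observation that the case $d=2$ follows from the case $d=1$. The only result we assume is the NP-completeness of 3-dimensional matching.

Section 2 defines the problem and relates the two distance limits. Section 3 proves the hardness results, and Section 4 concludes.

## 2. Problem Definition

We use the following notation.

- $G=(V,E)$: a finite simple graph. Distance is the number of edges on a shortest path in $G$.
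- $w(v)$: the weight of node $v$, a nonnegative integer. We say that $v$ holds $w(v)$ *units*.
- $W=\sum_{v\in V}w(v)$: the total number of units.
- $\lambda$: the lot size.
- $d$: the distance limit.

A *lot* is a set of $\lambda$ units whose nodes are pairwise at distance at most $d$. Several units of a lot may come from the same node. As in Hwang (2003), the *decision problem* asks whether there are $\lfloor W/\lambda\rfloor$ pairwise disjoint lots. When $\lambda$ divides $W$, this asks for a partition of all units into lots.

For bounded weights the decision problem is in NP, because a list of the lots has polynomial size and can be checked in polynomial time. So only hardness needs proof.

The next lemma turns distance limit one into distance limit two, in the same way as subdividing edges does.

**Lemma 1.** *Let $G$ be a weighted graph with no isolated node. Form a bipartite graph $H$ with a node of weight 1 for each unit of $G$ and a node of weight 0 for each edge of $G$, joining each edge to all units held by its two ends. Then the lots of $H$ for $d=2$ are exactly the lots of $G$ for $d=1$.*

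**Proof.** The two graphs have the same units. Two distinct units are within distance two in $H$ exactly when they have a common neighbour, that is, when some edge of $G$ contains the nodes of both. Since $G$ has no isolated node, this happens exactly when those nodes are equal or adjacent. ∎

## 3. The Hardness of the Maximum Lot Grouping Problem

We begin with distance limit one.

**Theorem 2.** *The decision problem with $d=1$, $\lambda=3$ and weights in $\{1,2,3\}$ is NP-complete. It remains so when $G$ is bipartite and all weights are 1 or 2.*

We reduce from the following NP-complete problem (Karp, 1972; Garey & Johnson, 1979).

**3-Dimensional Matching (3DM)**

*Instance:* Three disjoint sets $A,B,C$ of size $n$, and a family $F$ of $m$ triples, each having one element in each of the three sets.

*Question:* Is there a *matching*, that is, a family of $n$ triples of $F$ that covers $A\cup B\cup C$?

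**Proof of Theorem 2.** We may assume that every element lies in some triple, since otherwise the answer is no. For $a\in A$, let $t(a)$ be the number of triples containing $a$. The nodes of $G$ are

- the triples of $F$, each of weight 2;
- the elements of $B\cup C$, each of weight 2;
- $t(a)-1$ *copies* of each $a\in A$, each of weight 1.

Join each triple $\{a,b,c\}$ to $b$, to $c$ and to all copies of $a$. The graph is built in polynomial time, has no isolated node, and is bipartite with $F$ as one side. Its total weight is $2m+4n+(m-n)=3(m+n)$. So we must show that a matching exists if and only if the units can be partitioned into lots.

Suppose that $F'$ is a matching. Each triple $\{a,b,c\}\in F'$ gives one unit to $b$ and one to $c$, which makes two lots. For each $a\in A$, pair the $t(a)-1$ triples outside $F'$ that contain $a$ with the $t(a)-1$ copies of $a$. Each pair makes one lot. Every unit is now used exactly once.

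Conversely, suppose that the units are partitioned into lots. The graph has no triangle and no node holds three units, so every lot is drawn from exactly two adjacent nodes. The lot of a copy of $a$ therefore takes both units of a triple containing $a$. Call that triple *discarded*. Different copies discard different triples, so exactly one triple containing $a$ is not discarded. Thus $n$ triples remain, and they cover $A$.

Now let $x\in B\cup C$. A lot that uses $x$ also uses a triple containing $x$. This triple is not discarded, since a discarded triple shares a lot only with a copy. Hence the $n$ remaining triples also cover $B\cup C$, and they form a matching. ∎

Distance limit two needs no further reduction from 3DM.

**Theorem 3.** *The decision problem with $d=2$, $\lambda=3$ and weights in $\{0,1\}$ is NP-complete, even when the graph is bipartite.*

**Proof.** Apply Lemma 1 to the graph $G$ just constructed. The graph $H$ is bipartite, has weights 0 and 1, and is built in polynomial time, as it has $3(m+n)+|E|$ nodes. It has the same units and the same lots as $G$. So its units can be partitioned into lots if and only if a matching exists. ∎

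Theorems 2 and 3 contain Theorems 2 and 4 and Corollaries 3 and 5 of Hwang (2003). The following remark is not needed for the proofs. It explains why the plain incidence graph cannot be used in place of $H$.

**Remark 4.** For $d=2$, Hwang (2003) gives weight 1 to each element and weight 0 to each triple, and joins each triple to its three elements. His proof infers that three elements lie in one triple if every two of them do. This inference fails. Take $n=2$ and the four triples

$$\{a_1,b_1,c_2\},\quad \{a_1,b_2,c_1\},\quad \{a_2,b_1,c_1\},\quad \{a_2,b_2,c_2\}.$$

Any two of them intersect, so there is no matching. However, any two elements from different ground sets lie in a common triple and are thus at distance two. Hence $\{a_1,b_1,c_1\}$ and $\{a_2,b_2,c_2\}$ are two disjoint lots, and the constructed instance has answer yes.

## 4. Conclusion

We have proved that maximum lot grouping with lot size three is NP-complete on bipartite graphs, both for $d=1$ with weights 1 or 2 and for $d=2$ with weights 0 or 1. Both results come from one construction, in which the copies discard all but $n$ triples and those $n$ triples are forced to cover every element.

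The argument also works for any fixed $\lambda\ge 3$, with larger weights when $d=1$. Give weight $\lambda-1$ to the triples and to the elements of $B$, weight 2 to the elements of $C$, and weight 1 to the copies. The total weight is then $\lambda(m+n)$, and a triple of the matching gives one unit to $b$ and $\lambda-2$ units to $c$. A copy still takes all the units of a triple, and no node fills a lot alone, so the converse is unchanged. Lemma 1 again gives the case $d=2$ with weights 0 or 1.
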